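# Strong consistency of recursive kernel estimators for strongly mixing processes on Riemannian manifolds: a series criterion and the dimension of the exceptional set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recursive kernel estimator of the continuous joint density of $m$ observations of a stationary strongly mixing process on a $d$-dimensional Riemannian manifold. Gbaguidi Amoussou, Djibril Moussa, Ogouyandjou and Diop gave sufficient conditions for its strong consistency at almost every point. We improve their theorem in two ways, for nonnegative compactly supported kernels in weak $L^r$, $r>1$. First, we obtain strong consistency at every point from a series condition and a logarithmic mixing condition, both implied by their hypotheses. For regularly decreasing bandwidths and kernels satisfying a lower bound at the origin, the series condition alone is necessary and sufficient over the class of processes with a given, arbitrary, mixing rate. Second, when $h_n^{md}\asymp n^{-\gamma}$ with $0<\gamma<1$, the largest possible Hausdorff dimension of the set of points where strong consistency fails is $md\,(1-b(1-\gamma)/\gamma)_+$, where $b$ is the lower polynomial order of the mixing rate.

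**Keywords** Riemannian manifolds · Recursive kernel estimation · Strong mixing · Strong consistency · Hausdorff dimension

**Mathematics Subject Classification** 62G07 · 62G20 · 60F15 · 28A78

## 1 Introduction

Directions, shapes and covariance matrices are naturally viewed as points of a Riemannian manifold, and they are often observed sequentially in time. Recursive kernel estimators, which go back to Wolverton and Wagner [15], suit such data because each observation is processed once. For independent Euclidean data, the bandwidth condition $nh_n^d/\log\log n\to\infty$ for pointwise strong consistency is classical [4, 6]. Kernel density estimators on manifolds were studied for independent data by Pelletier [13] and by Henry and Rodriguez [9].

For strongly mixing data, Masry [10] proved the strong consistency of recursive estimators by mixingale methods. Gbaguidi Amoussou et al. [8, Theorem 3.6] carried this result to manifolds, for kernels in $L^r$ with $r>2$ and at almost every point. Sufficient conditions with rates of convergence are given in [1] for Pelletier's estimator and in [2] for recursive functional regression. The closest probabilistic results are Rio's Fuk–Nagaev inequalities [14, Chapter 6] and the sufficient condition for the strong Borel–Cantelli property of Dedecker, Merlevède and Rio [3, Theorem 3.3].

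In this paper we ask which mixing rates and bandwidths guarantee consistency, and how large the set of bad points can be otherwise. Let the mixing coefficients be $O(a(k))$, let the density be continuous, and put $v_n=h_n^{md}$. For a bounded kernel, our criterion is
$$
\sum_{n\ge1}\frac1n\sum_{N\ge1}\left[\frac12\min\left\{1,\frac{a(\varepsilon nv_n/N)}{v_n}\right\}\right]^N<\infty\qquad\text{for all }\varepsilon>0 .
$$
The $N$th term accounts for an error produced by $N$ clusters of observations. We prove the following results.

- Together with a logarithmic mixing condition, the criterion gives strong consistency at every point, for arbitrary bandwidths tending to zero (Theorem 3.6). Its version for unbounded kernels contains [8, Theorem 3.6].
- For regularly decreasing bandwidths and kernels with a lower bound at the origin, the criterion alone is necessary and sufficient for strong consistency at every point and for every process of the class (Theorem 3.9). No regularity of $a$ is assumed. For geometric mixing and a bounded kernel, the threshold for $nv_n$ is $\log n\,\log\log n$.
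- For $v_n\asymp n^{-\gamma}$, $0<\gamma<1$, and every rate $a$, we find the largest Hausdorff dimension of the set where strong consistency fails (Theorem 3.10). In particular, for these bandwidths the conclusion of [8, Theorem 3.6] holds under any polynomial mixing rate.

The main tool is a maximal inequality (Proposition 3.3) in which the mixing coefficient at the $N$th scale is raised to the power $N$. In the usual blocking inequalities it enters to the first power.

Section 2 collects the background. Section 3 contains the results and their proofs, including the consequences for conditional densities and expectations. Section 4 treats examples, and Section 5 concludes.

## 2 Preliminaries

Throughout, $c$ and $C$ denote positive constants that may change from line to line, and $1/\infty=0$.

### 2.1 Notions from Riemannian geometry

Let $M$ be a complete $d$-dimensional Riemannian manifold with distance $\rho$ and injectivity radius $\operatorname{inj}(M)>0$. For $\rho(p,p')<\operatorname{inj}(M)$, the volume density $\theta_p(p')$ is the Jacobian of $\exp_p$ at $\exp_p^{-1}p'$. It is positive and jointly continuous, and $\theta_p(p)=1$.

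On $M^m$ we use the product volume and the distance $\max_l\rho(x_l,y_l)$. We put $D=md$ and $\theta(x,y)=\prod_l\theta_{x_l}(y_l)$. In normal coordinates $y=\exp_xz$, $z\in(\mathbb R^d)^m$, the volume element is $\theta(x,y)\,dz$.

### 2.2 Strongly mixing processes

For two $\sigma$-fields, let $\alpha(\mathcal A,\mathcal B)=\sup|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$, the supremum being over $A\in\mathcal A$ and $B\in\mathcal B$. The mixing coefficients of a sequence $(X_j)$ are
$$
\alpha(k)=\sup_t\alpha\big(\sigma(X_j:j\le t),\sigma(X_j:j\ge t+k)\big).
$$
If $\alpha(k)\to0$, the tail $\sigma$-field is trivial.

A *rate* is a nonincreasing sequence $(a(k))_{k\ge0}$ with $a(0)=1$ and $a(k)\to0$. We write $a(t)=a(\lfloor t\rfloor)$ for real $t\ge0$.

**Lemma 2.1** Let $Y$ be $\mathcal A$-measurable, let $Y'$ be $\mathcal B$-measurable, and put $\alpha=\alpha(\mathcal A,\mathcal B)$.

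(i) [14, Chapter 1] If $Y\in[0,y]$ and $Y'\in[0,y']$, then $|\operatorname{cov}(Y,Y')|\le yy'\alpha$.

(ii) [5] If $Y,Y'$ take values in a separable Hilbert space, with norms at most $y,y'$, then $|\mathbb E\langle Y,Y'\rangle-\langle\mathbb EY,\mathbb EY'\rangle|\le Cyy'\alpha$ for an absolute constant $C$.

(iii) [14, Chapter 5] Let $Y'\in[0,y']$, and let $V$ be uniform on $[0,1]$ and independent of $\mathcal A\vee\mathcal B$. There is an $\mathcal A\vee\sigma(Y',V)$-measurable variable $Y^*$, independent of $\mathcal A$ and distributed as $Y'$, with $\mathbb E|Y'-Y^*|\le4y'\alpha$.

### 2.3 A result from analysis

We use Frostman's lemma and the mass distribution principle, which pass to manifolds through charts.

**Lemma 2.2** [11, Chapter 8] Let $E$ be a Borel set and $s>0$. If $\dim_HE>s$, then a compact subset of $E$ carries a probability measure giving mass at most $Ct^s$ to every ball of radius $t$. Conversely, if $E$ carries such a measure, then $\dim_HE\ge s$.

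## 3 Main results

Fix integers $0=i_1<\dots<i_m$, and put $I=\{i_1,\dots,i_m\}$ and $\mathbf X_j=(X_{j+i_1},\dots,X_{j+i_m})$. For a rate $a$, let $\mathcal P(a)$ be the class of stationary $M$-valued processes such that $\mathbf X_0$ has a continuous density $f$ and, for some $C$, $\alpha(k)\le Ca(k)$ for all large $k$.

The bandwidths satisfy $0<h_j<\min(1,\operatorname{inj}(M))$ and $h_j\to0$, and we put $v_j=h_j^D$. The kernel is a Borel function $K:[0,\infty)^m\to[0,\infty)$ vanishing outside $[0,1]^m$. For $z\in(\mathbb R^d)^m$ we write $K(z)=K(|z_1|,\dots,|z_m|)$. Fix $r\in(1,\infty]$ and consider the following assumptions.

**H1** $\int K(z)\,dz=1$, and $\operatorname{Leb}\{z:K(z)>t\}\le Ct^{-r}$ for all $t>0$. For $r=\infty$, the second requirement means that $K$ is bounded.

**H2** For some $c>0$, $K(z)\ge c|z|^{-D/r}$ whenever $0<|z|\le c$.

**H3** $(h_n)$ is nonincreasing and $0<\liminf h_{2n}/h_n\le\limsup h_{2n}/h_n<1$.

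Every normalized kernel in $L^r$ satisfies H1. Assumptions H2 and H3 are needed only for the equivalence in Theorem 3.9. The usual kernels satisfy H1 and H2 with $r=\infty$. We do not assume $\inf_{p'}\theta_p(p')>0$, a hypothesis of [8] that fails on spheres of dimension at least two.

For $0<v<1$ and $t>0$, define
$$
\Lambda(v,t)=\sup\big\{u^{1-1/r}:\ 0<u\le1,\ a(tu^{1/r})\ge uv\big\},\qquad\sup\emptyset=0 .
$$
This function is nonincreasing in each variable and equals $1$ for $t<1$. If $r=\infty$, then $\Lambda(v,t)=\min\{1,a(t)/v\}$. Our two conditions are
$$
\sum_{n\ge1}\frac1n\sum_{N\ge1}\Big[\tfrac12\Lambda\big(v_n,\varepsilon nv_n/N\big)\Big]^N<\infty\quad\text{for all }\varepsilon>0, \tag{C}
$$
$$
\sum_{k\ge2}\frac{a(k)(\log k)^{\eta}}{k}<\infty\quad\text{for some }\eta>0. \tag{L}
$$

### 3.1 The kernel density estimator

The estimator of [8] is
$$
\hat f_n(x)=\frac1{n-i_m}\sum_{j=1}^{n-i_m}Z_j(x),\qquad
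Z_j(x)=\frac{K\big(\rho(x_1,X_{j+i_1})/h_j,\dots,\rho(x_m,X_{j+i_m})/h_j\big)}{v_j\,\theta(x,\mathbf X_j)},
$$
with $Z_j(x)=0$ when the numerator vanishes. Finitely many summands do not affect its limit, and we discard them when convenient.

### 3.2 Strong consistency of the density estimator

We begin with a maximal inequality. Let $\xi_1,\dots,\xi_n$ be nonnegative random variables with $\mathbb E\xi_j\le1/n$ and mixing coefficients $\alpha_\xi$. Put
$$
\Delta=\max_{k\le n}\Big|\sum_{j\le k}(\xi_j-\mathbb E\xi_j)\Big|,\qquad
\mu(y)=\sum_{j=1}^n\inf\big\{\mathbb E(\xi_j-t)_++t\,\alpha_\xi(\ell)\big\},
$$
where the infimum is over real $t\ge0$ and integers $\ell\ge1$ with $t\ell\le y$.

For an integer $1\le q\le n$, cut $\{1,\dots,n\}$ into consecutive blocks $J$ of length $q$, the last one possibly shorter. Set
$$
U_J=\sum_{j\in J}\xi_j,\qquad\Phi_q(y)=\sum_J\mathbb E(U_J-y)_+ .
$$
Both $\mu$ and $\Phi_q$ are nonincreasing and bounded by $1$.

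**Lemma 3.1** For all $y>0$,
$$
\Phi_q(y)\le2\mu(y/4)+\frac{16q}{ny}\,\Phi_q(y/8). \tag{3.1}
$$

*Proof* We bound $\Phi_q(4y)$. Choose pairs $(t_j,\ell_j)$ with $t_j\ell_j\le y$, and put $\xi_j'=\min(\xi_j,t_j)$. On a block $J$, take a total order $\preceq$ along which $t_j$ is nondecreasing. Then
$$
(U_J-4y)_+\le\sum_{j\in J}(\xi_j-t_j)_++\sum_{j\in J}\xi'_j\,\mathbf 1\Big\{\sum_{i\preceq j}\xi_i'>4y\Big\}.
$$
The indices $i\preceq j$ with $|i-j|<\ell_j$ contribute at most $2\ell_jt_j\le2y$ to the inner sum. So, when the indicator equals $1$, one of the sums
$$
\sum_{i\in J,\ i\le j-\ell_j}\xi_i,\qquad\sum_{i\in J,\ i\ge j+\ell_j}\xi_i
$$
exceeds $y$. Each of these two events has probability at most $\mathbb P(U_J>y)\le(2/y)\mathbb E(U_J-y/2)_+$. By Lemma 2.1(i),
$$
\mathbb E(U_J-4y)_+\le\sum_{j\in J}\big[\mathbb E(\xi_j-t_j)_++2t_j\alpha_\xi(\ell_j)\big]+\frac{4q}{ny}\,\mathbb E(U_J-y/2)_+ .
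$$
Sum over $J$, take the infimum over the pairs, and replace $y$ by $y/4$. □

**Lemma 3.2** Let $\varepsilon,y_0\in(0,1]$, $B\ge1$, $\beta>0$ and $q\le\varepsilon n/4$. If $\Phi_q(y)\le Be^{-\beta y}$ for $0<y\le y_0$, then
$$
\mathbb P(\Delta>\varepsilon)\le4\exp\Big(-\frac{\varepsilon^2\beta}{512B}\Big)+\frac{16}{\varepsilon}\Big[\Phi_q(y_0)+\frac nq\,\alpha_\xi(q)\Big].
$$

*Proof* Since $\xi_j\ge0$, restricting the maximum in $\Delta$ to the ends of blocks decreases it by at most $q/n\le\varepsilon/4$.

Put $W_J=\min(U_J,y_0)$. Apply Lemma 2.1(iii) successively to the odd blocks, and separately to the even blocks, with a new uniform variable each time. This gives variables $W_J^*$ distributed as $W_J$, independent within each parity, with $\mathbb E|W_J-W_J^*|\le4\alpha_\xi(q)$. Hence
$$
\Delta\le\varepsilon/4+R+\Delta_{\rm odd}+\Delta_{\rm even},
$$
where the last two terms are the maximal absolute centered partial sums of the $W_J^*$ of each parity, and
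$$
R=\sum_J\big[U_J-W_J+\mathbb E(U_J-W_J)+|W_J-W_J^*|\big].
$$
We have $\mathbb ER\le2\Phi_q(y_0)+8(n/q)\alpha_\xi(q)$, and we bound $\mathbb P(R>\varepsilon/2)$ by Markov's inequality.

For $|s|\le\beta/2$, summing over the blocks of either parity,
$$
\sum_J\log\mathbb Ee^{s(W_J-\mathbb EW_J)}\le\sum_J\mathbb E(e^{sW_J}-1-sW_J)\le s^2\int_0^{y_0}e^{sy}\Phi_q(y)\,dy\le\frac{2Bs^2}{\beta}.
$$
Doob's inequality with $s=\pm\varepsilon\beta/(32B)$ shows that each of $\Delta_{\rm odd}$ and $\Delta_{\rm even}$ exceeds $\varepsilon/8$ with probability at most $2\exp(-\varepsilon^2\beta/(512B))$. □

**Proposition 3.3** Let $\varepsilon\in(0,1]$, $A\ge2$, and let $p\ge1$ be an integer. There are $\delta,C>0$, depending only on $\varepsilon,A,p$, such that for all $1\le q\le n$,
$$
\mathbb P(\Delta>\varepsilon)\le C\left[\sup_{N\ge1}\Big(\frac{\mu(\delta/N)}A\Big)^N+\frac nq\,\alpha_\xi(q)+\Big(\frac qn\Big)^p\right]. \tag{3.2}
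$$

*Proof* We may assume that $T=n/q$ exceeds a large constant depending on $\varepsilon,A,p$, since otherwise (3.2) is trivial. Put
$$
B=2A+1,\qquad c_*=\frac{\varepsilon^2}{512B},\qquad y_0=\frac{c_*}{2p}.
$$
Define $\lambda\in(0,p\log T]$ and $\beta$ by
$$
e^{-\lambda}=\max\Big\{T^{-p},\ \sup_N\big(\mu(c_*/(8N))/A\big)^N\Big\},\qquad\beta=\lambda/c_* .
$$

Let $0<y\le y_0$. The integer $N=\lceil c_*/(2y)\rceil$ is at most $c_*/y$, so
$$
\mu(y/4)\le\mu(c_*/(8N))\le Ae^{-\lambda/N}\le Ae^{-\beta y}.
$$
If also $y\ge1/\beta$, then, as $T$ is large,
$$
\frac{16}{Ty}\le\frac{16p\log T}{c_*T}\le T^{-1/2}\le e^{-\beta y_0}\le e^{-\beta y},
$$
and (3.1) gives $\Phi_q(y)\le Be^{-\beta y}$. For $y<1/\beta$ the same bound holds because $\Phi_q\le1$ and $B\ge e$. Thus Lemma 3.2 applies, and its exponential term is $4e^{-\lambda}$.

Finally, $p$ iterations of (3.1) give $\Phi_q(y_0)\le C[\mu(8^{-p}y_0)+T^{-p}]$. Taking $\delta=8^{-p}y_0\le c_*/8$ proves (3.2). □

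The next result takes the place of the mixingale convergence theorem used in [8, 10].

**Theorem 3.4** Suppose that $\alpha(k)=O(a(k))$ and that (C) and (L) hold. Let $Y_j\ge0$ be a Borel function of $\mathbf X_j$, and suppose that, for some constant $A_0>0$ and all $j$,
$$
\mathbb EY_j\le A_0,\qquad\mathbb P\big(v_jY_j>A_0u^{-1/r}\big)\le uv_j\quad(0<u\le1). \tag{3.3}
$$
Then $n^{-1}\sum_{j\le n}(Y_j-\mathbb EY_j)\to0$ almost surely.

*Proof* We may take $A_0=1$. For $n=2^k$, consider $\xi_j=Y_j/n$, $n\le j<2n$, and let $\Delta_k$ be the corresponding maximum. There is an integer $k_1$, independent of $n$, such that $\alpha_\xi(k_1\ell)\le\alpha(k_1\ell-i_m)\le Ca(\ell)$ for all $\ell\ge1$.

**Step 1: a bound for $\mu$.** Fix $y>0$ and $j$, and put $\tau=yjv_j/(2k_1)$.

Suppose first that $\Lambda(v_j,\tau)<1$, and take any $u\le1$ with $u^{1-1/r}>\Lambda(v_j,\tau)$. Then $\ell=\lfloor\tau u^{1/r}\rfloor$ satisfies $a(\ell)<uv_j<1$, so $\ell\ge1$. For $t=u^{-1/r}/(nv_j)$ we have $tk_1\ell\le y$ and
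$$
t\,\alpha_\xi(k_1\ell)\le\frac{Cu^{1-1/r}}n,\qquad\mathbb E(\xi_j-t)_+\le\frac{u^{1-1/r}}{(r-1)n}.
$$
The second bound follows by integrating (3.3). If $\Lambda(v_j,\tau)=1$, we take $t=0$ instead. Consequently, for some constant $A\ge2$,
$$
\frac{\mu(y)}A\le\frac1n\sum_{n\le j<2n}\tfrac12\Lambda\big(v_j,yjv_j/(2k_1)\big). \tag{3.4}
$$

**Step 2: summation.** Apply (3.2) with $q=q_k=\lceil2^kk^{-\eta}\rceil$ and $p>1/\eta$, where $\eta$ is given by (L). By (3.4) and Jensen's inequality, the first term is at most
$$
\sum_{n\le j<2n}\frac2j\sum_{N\ge1}\Big[\tfrac12\Lambda\big(v_j,\delta jv_j/(2k_1N)\big)\Big]^N,
$$
which is summable in $k$ by (C). The second term is $O(k^\eta a(q_k/2))$. It is summable by (L) and Cauchy condensation, since $q_{k+1}/q_k\to2$. The third term is $O(k^{-p\eta})$.

The Borel–Cantelli lemma gives $\Delta_k\to0$ almost surely. For $2^k\le n<2^{k+1}$, the average in the statement is bounded in absolute value by $\sum_{i\le k}2^{i-k}\Delta_i$, which tends to zero. □

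**Lemma 3.5** Let H1 hold and let $f$ be continuous. Then $\mathbb EZ_j(x)\to f(x)$ for every $x$. For each compact $F\subset M^m$ there is $A_0$ such that $Y_j=Z_j(x)$ satisfies (3.3) for all large $j$, uniformly in $x\in F$.

*Proof* In normal coordinates,
$$
\mathbb EZ_j(x)=\int K(z)f(\exp_x(h_jz))\,dz,
$$
which gives the assertions on the mean. For large $j$, we have $1/2\le\theta(x,y)\le2$ and $f(y)\le C$ whenever $x\in F$ and $y$ is within distance $h_j$ of $x$. Therefore
$$
\mathbb P(v_jZ_j(x)>t)\le Cv_j\operatorname{Leb}\{K>t/2\},
$$
and H1 completes the proof. □

**Theorem 3.6** Let H1, (C) and (L) hold. For every process in $\mathcal P(a)$ and every $x\in M^m$, $\hat f_n(x)\to f(x)$ almost surely.

*Proof* Apply Theorem 3.4 and Lemma 3.5, and note that the Cesàro means of $\mathbb EZ_j(x)$ tend to $f(x)$. □

**Remark 3.7** Theorem 3.6 contains [8, Theorem 3.6]. That theorem assumes $K\in L^r$ with $2<r<\infty$. With $a(k)=\alpha(k)$ for $k\ge1$ and $e_j=j^{-2}v_j^{-2+2/r}$, its two series conditions imply
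$$
\sum_je_j<\infty,\qquad\sum_k(\log k)\,a(k)^{1-2/r}\sum_{j\ge k+i_m}e_j<\infty. \tag{3.5}
$$
Since $e_j\ge j^{-2}$, condition (L) follows. Moreover $\sum_ne_nS_n<\infty$, where $S_n=\sum_{k=0}^na(k)^{1-2/r}$.

If $\tau\le n$, $0<u\le1$ and $a(\tau u^{1/r})\ge uv_n$, then $S_n\ge\tau u^{1/r}(uv_n)^{1-2/r}$. For $\varepsilon\le1$ this gives
$$
\Lambda(v_n,\varepsilon nv_n/N)\le(N/\varepsilon)\,ne_nS_n.
$$
As $\Lambda^N\le\Lambda$, condition (C) follows.

### 3.3 Necessity of the criterion

Our examples repeat a value for a time that depends on the value. This idea is familiar from the Markov chains of Doukhan, Massart and Rio [7]; see also [3]. We use a Poisson construction, which keeps the joint density fixed and allows arbitrarily fast rates.

Let $\varphi$ be a continuous density on $M$, and let $\pi$ be the law with density $\varphi^{\otimes m}$. Put $w=2i_m+1$, take $0<\kappa\le1/(4m^2)$, and let $L:M^m\to\{1,2,\dots\}$ be Borel. Consider a Poisson process on $\mathbb Z\times M^m$ with intensity $\kappa\,\pi(dy)/L(y)$ at each site.

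A point $(t_0,y)$ of this process is called a *cluster* with label $y$. It consists of the $L(y)$ *words* $(t_0+wj,y)$, $0\le j<L(y)$. The word $(t,y)$ starts at $t$, occupies the sites $t+I$, and proposes the value $y_l$ at the site $t+i_l$.

If exactly one word occupies a site $t$, let $X_t$ be the proposed value. Otherwise let $X_t=X_t'$, where $(X'_t)$ is an independent i.i.d. sequence with density $\varphi$. A word $(t,y)$ is *intact* if it shares no site with another word. In that case $\mathbf X_t=y$.

**Lemma 3.8** The process $(X_t)$ is stationary and $f=\varphi^{\otimes m}$. There is $c_0>0$ such that, for every Borel set $S$, an intact word with label in $S$ starts at $t$ with probability $c_0\pi(S)$. Moreover,
$$
\alpha(k)\le3\kappa w\,\pi(L\ge2,\ wL>k)\qquad(k>i_m). \tag{3.6}
$$

*Proof* Stationarity is clear. A word meeting $t+I$ starts in $[t-i_m,t+i_m]$, and each cluster has at most one word starting there. By the mapping theorem, the words starting in this interval form a Poisson process with intensity $\kappa\pi(dy)$ per site. Given their starting sites, their labels are i.i.d. with law $\pi$, so all the values they propose are i.i.d. with density $\varphi$. This proves the assertions on $f$ and on intact words.

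A cluster that occupies both a site $\le0$ and a site $\ge k>i_m$ has $L\ge2$ and $wL>k$, and has at most $wL$ possible starting sites. The expected number of such clusters is thus at most $g=\kappa w\,\pi(L\ge2,\,wL>k)$. Deleting them changes the process with probability at most $g$, and makes $(X_t)_{t\le0}$ and $(X_t)_{t\ge k}$ independent. Hence $\alpha(k)\le3g$. □

We shall detect inconsistency through local averages. Let $n_k\to\infty$, and let $J_k\subset[n_k,2n_k)$ be integer intervals with $\liminf|J_k|/n_k>0$. If $\hat f_n(x)\to f(x)$ almost surely, then subtracting partial sums gives
$$
\bar Z_k:=\frac1{|J_k|}\sum_{j\in J_k}Z_j(x)\to f(x)\quad\text{almost surely}. \tag{3.7}
$$

**Theorem 3.9** Let H1–H3 hold and let $a$ be any rate. Then (C) holds if and only if $\hat f_n(x)\to f(x)$ almost surely for every process in $\mathcal P(a)$ and every $x\in M^m$.

More precisely, suppose that (C) fails. Let $x\in M^m$, and let $\varphi$ be a continuous density that is positive at $x_1,\dots,x_m$. Then there is a stationary process with $f=\varphi^{\otimes m}$ and $\alpha(k)\le a(k)$ for all $k>i_m$, such that $\mathbb P(\hat f_n(x)\to f(x))=0$.

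*Proof* By H3,
$$
v_{2n}\ge cv_n,\qquad v_{n'}/v_n\le C(n/n')^c\quad(n'\ge n). \tag{3.8}
$$
Suppose that (C) holds. Since $\Lambda(v_n,nv_n)\ge\min\{1,a(n)/v_n\}$, the terms with $N=1$ and (3.8) give $\sum_k\min\{1,2^{ck}a(2^{k+1})\}<\infty$. So $a$ decays at least polynomially, (L) holds, and Theorem 3.6 applies.

Now suppose that (C) fails for some $\varepsilon$, which we may take at most $1$. Convergence of $\hat f_n(x)$ to $f(x)$ is a tail event, so it suffices to contradict (3.7).

If $n_kv_{n_k}$ is bounded along some sequence $n_k\to\infty$, take an i.i.d. process with density $\varphi$ and $|J_k|=\lfloor\delta n_k\rfloor$. Then $\mathbb P(\bar Z_k>0)\le C\delta$, which contradicts (3.7) for small $\delta$. We therefore assume $nv_n\to\infty$. Only large $k$ are considered below.

**Step 1: choice of scales.** Choose $n_k\in[2^k,2^{k+1})$ and $N_k\ge1$ to maximize $[\frac23\Lambda(v_n,\varepsilon nv_n/N)]^N$. The sum over $k$ of these maxima diverges, because $\sum_N(3/4)^N<\infty$.

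Put $\tau_k=\varepsilon n_kv_{n_k}/N_k$. As $\Lambda(v,t)=1$ for $t<1$, maximality gives $N_k\le\varepsilon n_kv_{n_k}+1$, and hence $\tau_k\ge1/2$. Choose $u_k\in(0,1]$ such that the numbers
$$
\ell_k=\tau_ku_k^{1/r},\qquad s_k=u_kv_{n_k},\qquad\lambda_k=u_k^{1-1/r}
$$
satisfy
$$
a(\ell_k)\ge s_k,\qquad\lambda_k\ge\tfrac89\Lambda(v_{n_k},\tau_k),\qquad\ell_k\ge\tfrac12 .
$$
The last requirement is automatic if $r=\infty$. Otherwise it is met by increasing $u_k$ to $(2\tau_k)^{-r}$ if necessary, since $a(1/2)=1$.

Thus $\sum_k(3\lambda_k/4)^{N_k}=\infty$. Keep only the $k$ of one parity, chosen so that the series still diverges. The intervals $[n_k,2n_k)$ are then disjoint.

Say that $k$ has *level* $i$ if $2^{-i}\le s_k<2^{1-i}$. Each level is finite, since $s_k\to0$. If $k<k'$ have the same level, then (3.8) gives $u_k\le C2^{-c(k'-k)}u_{k'}$. Hence, on any subset of a level, $\sum\lambda_k^N\le C\max\lambda_k^N$, with $C$ independent of $N\ge1$. Grouping the indices of a level according to the value of $N_k$, and using $\sum_N(15/16)^N<\infty$, we obtain
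$$
\sum_{k\text{ of level }i}(3\lambda_k/4)^{N_k}\le C\max_{k\text{ of level }i}(4\lambda_k/5)^{N_k}.
$$
So there is a set $\mathcal K$, containing at most one index of each level, such that
$$
\sum_{k\in\mathcal K}(4\lambda_k/5)^{N_k}=\infty. \tag{3.9}
$$

**Step 2: the process.** For $k\in\mathcal K$ of level $i$, let
$$
S_k=\{\exp_xz:\ 2^{-i-1}\le(|z|/c_1)^D<2^{-i}\}.
$$
These shells are disjoint, and $\pi(S_k)\asymp s_k$. If the constant $c_1$ is small enough, H2 and (3.8) provide $c_2>0$ such that
$$
Z_j(x)\ge c_2u_k^{-1/r}/v_{n_k}\quad\text{whenever }n_k\le j<2n_k\text{ and }\mathbf X_j\in S_k. \tag{3.10}
$$

Let $L$ equal $L_k=\max(1,\lfloor\ell_k/w\rfloor)$ on $S_k$, and $1$ elsewhere. Then $\ell_k/(2w)\le L_k\le2\ell_k$. If $L_k\ge2$ and $wL_k>t$, then $s_k\le a(\ell_k)\le a(t)$. Since there is at most one shell per level, (3.6) gives $\alpha(t)\le C\kappa a(t)$ for $t>i_m$. Fix $\kappa$ so that $C\kappa\le1$.

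**Step 3: large local averages.** Put
$$
c_3=\min\Big\{1,\frac{c_2}{8wf(x)}\Big\},\qquad g_k=\Big\lfloor\frac{c_3\tau_k}{v_{n_k}}\Big\rfloor,\qquad N_k'=\lceil\delta N_k\rceil,
$$
where $\delta\in(0,1)$ is chosen below. Let $J_k$ consist of $N'_k$ consecutive cells of length $g_k$, starting at $n_k$. Then $J_k\subset[n_k,2n_k)$, $|J_k|\ge\delta c_3\varepsilon n_k/2$, and $g_k/L_k\to\infty$.

Call a cluster *selected* if, for some $k\in\mathcal K$, its label is in $S_k$ and all its sites lie in one cell of $J_k$. The number of selected clusters in a given cell of $J_k$ is Poisson with mean of order $g_ks_k/L_k\asymp\lambda_k\le1$. It therefore equals one with probability at least $c_4\lambda_k$, where $c_4\in(0,1)$ does not depend on $k$ or $\delta$.

Let $E_k$ be the event that each cell of $J_k$ contains exactly one selected cluster. Choose $\delta$ with $c_4^\delta\ge4/5$. Then
$$
\mathbb P(E_k)\ge(c_4\lambda_k)^{N_k'}\ge c_4(4\lambda_k/5)^{N_k}.
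$$
The events $E_k$ are independent, so by (3.9) infinitely many of them occur almost surely.

Let $\mathcal G$ be generated by the selected clusters. On $E_k$, the $N_k'L_k$ words of the selected clusters in $J_k$ meet no other word of a selected cluster. The remaining clusters form a Poisson process independent of $\mathcal G$. A word meeting $t+I$ has at most $m^2$ possible starting sites. So, given $\mathcal G$, each of our words fails to be intact with probability at most $\kappa m^2\le1/4$.

By Markov's inequality, at least half of these words are intact with conditional probability at least $1/2$. When this happens, (3.10) gives
$$
\bar Z_k\ge\frac{c_2L_ku_k^{-1/r}}{2g_kv_{n_k}}\ge\frac{c_2}{4wc_3}\ge2f(x).
$$
The conditional reverse Fatou lemma now yields
$$
\mathbb P\big(\bar Z_k\ge2f(x)\text{ infinitely often}\mid\mathcal G\big)\ge\limsup_k\tfrac12\mathbf 1_{E_k}=\tfrac12 .
$$
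This contradicts (3.7). □

### 3.4 Dimension of the exceptional set

Theorem 3.9 concerns consistency at every point. When (C) fails, consistency may still hold at most points. We measure the deterministic set
$$
\mathcal E=\{x\in M^m:\ \mathbb P(\hat f_n(x)\to f(x))<1\},
$$
which is Borel by Fubini's theorem. The conclusion of [8, Theorem 3.6] is that $\mathcal E$ has volume zero.

**Theorem 3.10** Let H1 hold, let $v_n\asymp n^{-\gamma}$ with $0<\gamma<1$, and let $a$ be any rate. Put
$$
b=\liminf_{k\to\infty}\frac{\log(1/a(k))}{\log k}\in[0,\infty],\qquad s_*=D\Big(1-\frac{b(1-\gamma)}\gamma\Big)_+ .
$$
Then $\dim_H\mathcal E\le s_*$ for every process in $\mathcal P(a)$. If $s_*>0$, equality holds for some process in $\mathcal P(a)$. In particular, $\mathcal E$ has volume zero whenever $b>0$.

The upper bound combines two known ideas: integrating in $x$ before using the mixing condition, as in Rio's bound for the integrated variance [14, Chapter 1], and splitting blocks over several scales, as in [12].

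*Proof* **Step 1: reduction of the upper bound.** There is nothing to prove if $b=0$. Let $b>0$, and suppose that $\dim_H\mathcal E>s>s_*$. Let $\sigma$ be the measure given by Lemma 2.2, carried by a compact set $F\subset\mathcal E$. We obtain a contradiction by proving strong consistency at $\sigma$-almost every point.

Choose a finite $b'\in(0,b)$ with $\gamma(1-s/D)<b'(1-\gamma)$. Then $\alpha(k)=O(k^{-b'})$. Fix $\eta>0$ so small that $2\eta<1-\gamma$, $2\eta<b'(1-2\eta)$, and
$$
\chi:=b'(1-\gamma-2\eta)-\gamma(1-s/D)-3\eta/2>0 .
$$

Take $A_0$ from Lemma 3.5. For large $n=2^k$ and $n\le j<2n$, put
$$
\xi_j(x)=n^{-1}\min\{Z_j(x)/A_0,\ n^{\gamma+\eta}\},\qquad x\in F .
$$
By (3.3), the parts removed by this truncation have total expectation $O(n^{-\eta(r-1)})$, and they vanish for large $n$ if $r=\infty$. They are therefore negligible, both in mean and almost surely. As in Theorem 3.4, it remains to prove that the maxima $\Delta_k(x)$ of these variables satisfy
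$$
\sum_k\int\mathbb P(\Delta_k(x)>\varepsilon)\,d\sigma(x)<\infty\qquad(0<\varepsilon\le1). \tag{3.11}
$$
The function $\xi_j(\cdot)$ is supported in a ball of radius $h_j$. Hence, for every outcome,
$$
\xi_j\le n^{\gamma+\eta-1},\qquad\int\xi_j\,d\sigma\le\omega:=Cn^{\gamma+\eta-1-\gamma s/D}. \tag{3.12}
$$

**Step 2: passing from short to long blocks.** Fix numbers $1-\gamma-2\eta=e_0<\dots<e_R=1-2\eta$ with consecutive differences at most $\eta$. Put $q_i=2^{\lfloor ke_i\rfloor}$ and $\Psi_i(y)=\int\Phi_{q_i}(y)\,d\sigma$, where $\Phi_{q_i}$ is computed from the $\xi_j(x)$. By (3.12), $\Psi_0(n^{-\eta})=0$.

Split a block $J$ of length $q_{i+1}$ into blocks $J_1,J_2,\dots$ of length $q_i$. For $y\ge n^{-\eta}$, put
$$
W_l=\min(U_{J_l},y),\qquad G_l=\mathbf 1\{U_{J_1}+\dots+U_{J_{l-2}}>y\},
$$
with $G_1=G_2=0$. If $W_1+\dots+W_l>3y$, then $G_l=1$. Therefore
$$
(U_J-3y)_+\le\sum_l(U_{J_l}-y)_++\sum_lW_lG_l .
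$$

Regard $W_l$ and $G_l$ as random elements of $L^2(\sigma)$. By (3.12),
$$
\|W_l\|^2\le yq_i\omega,\qquad\|G_l\|^2\le q_{i+1}\omega/y.
$$
They depend on observations at least $q_i-i_m$ apart. Also, at each $x$, $\mathbb EW_l\le q_i/n$ and $\mathbb EG_l\le q_{i+1}/(ny)\le n^{-\eta}$. Lemma 2.1(ii) gives
$$
\int\mathbb E(W_lG_l)\,d\sigma\le\frac{q_i}n\,n^{-\eta}+Cq_i\,\omega\,n^{\eta/2}q_0^{-b'} .
$$
Summing over all $n/q_i$ short blocks, we obtain $\Psi_{i+1}(3y)\le\Psi_i(y)+n^{-\eta}+Cn^{-\chi}$. Hence
$$
\Psi_R(y_0)\le C(n^{-\eta}+n^{-\chi})\qquad\text{for }y_0=3^Rn^{-\eta}.
$$

At each $x$, apply Lemma 3.2 with $q=q_R$, $\beta=1/y_0$ and $B=e$. Its hypothesis holds because $\Phi_q\le1$. After integration, the $k$th term of (3.11) is at most
$$
C\big[e^{-cn^\eta}+n^{-\eta}+n^{-\chi}+n^{2\eta-b'(1-2\eta)}\big].
$$
This is summable over $n=2^k$, and the upper bound follows.

**Step 3: a set of dimension at least $s_*$.** Assume $s_*>0$. Choose integers $t_k\to\infty$ with $\log(1/a(t_k))/\log t_k\to b$ and $\log t_{k-1}=o(\log t_k)$. Put
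$$
n_k=\lfloor t_k^{1/(1-\gamma)}\rfloor,\qquad Q_k=\Big\lfloor\frac\gamma D\log_2n_k\Big\rfloor,\qquad P_k=Q_k-\Big\lceil\frac1D\log_2\frac{2^k}{a(t_k)}\Big\rceil,
$$
where $\log_2$ is the binary logarithm. Then $P_k/Q_k\to s_*/D$ and $Q_{k-1}=o(Q_k)$. We retain only large $k$, so that $Q_{k-1}<P_k$ and $t_k\ge w$.

Identify $[0,1]^D$ with a compact subset of a chart of $M^m$. Let $F$ be the set of points each of whose coordinates has a binary expansion with digit $0$ in the places $P_k+1,\dots,Q_k$, for all retained $k$. The remaining places have lower density $s_*/D$. Filling them with independent fair digits gives a measure on $F$ that satisfies the bound of Lemma 2.2 for every $s<s_*$. Hence $\dim_HF\ge s_*$.

Put $\bar h_k=\max_{n_k\le j<2n_k}h_j\asymp2^{-Q_k}$, and let $V_k$ be the closed $\bar h_k$-neighbourhood of $F$. Use the construction of Section 3.3 with a positive continuous density $\varphi$. Since $F$ is covered by $2^{DP_k}$ cubes of side $2^{-Q_k}$,
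$$
\pi(V_k)\le C2^{-D(Q_k-P_k)}\le C2^{-k}a(t_k).
$$
Put $L(y)=\max\{\lfloor t_k/w\rfloor:y\in V_k\}$. If $y$ lies in no $V_k$, or in infinitely many of them (a null set), put $L(y)=1$. By (3.6), for $t>i_m$,
$$
\alpha(t)\le C\sum_{k:\,t_k>t}2^{-k}a(t_k)\le Ca(t).
$$
So the process belongs to $\mathcal P(a)$.

**Step 4: $F\subset\mathcal E$.** Let $x\in F$ and $\delta\in(0,1)$. Let $J_k$ be the interval of length $\lfloor\delta n_k\rfloor$ starting at $n_k$. Let $E_k$ be the event that some word with label within distance $\bar h_k$ of $x$ starts in $J_k$.

The set of these labels has $\pi$-measure $O(n_k^{-\gamma})$, and almost all of them satisfy $L(y)\ge\lfloor t_k/w\rfloor\asymp n_k^{1-\gamma}$. A cluster with label $y$ that has a word starting in $J_k$ has at most $|J_k|+wL(y)$ possible starting sites. Therefore
$$
\mathbb P(E_k)\le Cn_k^{-\gamma}\big(\delta n_k^{\gamma}+w\big)\le C\delta+o(1),
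$$
with $C$ independent of $\delta$.

On the other hand, if an intact word starts at $j\in J_k$ and $Z_j(x)>0$, then $E_k$ occurs. By Lemmas 3.8 and 3.5,
$$
\mathbb E(\bar Z_k\mathbf 1_{E_k})\ge c_0\,\mathbb E\bar Z_k\to c_0f(x).
$$
If $x\notin\mathcal E$, then (3.7) and Scheffé's lemma give $\bar Z_k\to f(x)$ in $L^1$. It follows that $c_0f(x)\le C\delta f(x)$, which is false for small $\delta$. Thus $F\subset\mathcal E$, and $\dim_H\mathcal E=s_*$. □

### 3.5 Conditional densities and conditional expectations of functionals

Let $1\le m'<m$, and write $\mathbf X_j=(\mathbf X_j',\mathbf X_j'')$ and $x=(x',x'')$, where the first component has $m'$ coordinates. Suppose that $\mathbf X_0'$ has a continuous density $g$. Define $Z_j'(x')$ and $\hat g_n(x')$ as in Section 3.1, with a kernel $K'$ satisfying H1 in dimension $m'd$. For a real Borel function $\psi$ with $\mathbb E|\psi(\mathbf X_0'')|<\infty$, put
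$$
Q(x')=\mathbb E[\psi(\mathbf X_0'')\mid\mathbf X_0'=x'],\qquad
\hat Q_n(x')=\frac{\sum_{j\le n-i_m}\psi(\mathbf X_j'')Z_j'(x')}{(n-i_m)\,\hat g_n(x')} .
$$

**Corollary 3.11** Let the process belong to $\mathcal P(a)$, let (L) hold, and let $g(x')>0$.

(i) Under H1 and (C), $\hat f_n(x)/\hat g_n(x')\to f(x)/g(x')$ almost surely.

(ii) Suppose that (C) holds with $v'_n=h_n^{m'd}$ in place of $v_n$, and that $Q$ is continuous at $x'$. If $r<\infty$, assume that $K'\in L^r$ and that $\mathbb E[|\psi(\mathbf X_0'')|^r\mid\mathbf X_0'=\cdot\,]$ is bounded near $x'$. If $r=\infty$, assume that $\psi$ is bounded. Then $\hat Q_n(x')\to Q(x')$ almost surely.

*Proof* Since $v_n'\ge v_n$ and $\Lambda$ is nonincreasing in each variable, (C) for $(v_n)$ implies (C) for $(v_n')$. So in both cases $\hat g_n(x')\to g(x')$ almost surely by Theorem 3.6, and (i) follows.

For (ii), put $Y_j^\pm=\psi(\mathbf X_j'')_\pm Z_j'(x')$. Conditioning on $\mathbf X_j'$ shows that, for large $j$, $\mathbb EY_j^\pm\le C$ and $\mathbb E(v_j'Y_j^\pm)^r\le Cv_j'$. When $r=\infty$, the variables $v_j'Y_j^\pm$ are bounded instead. Hence (3.3) holds with $v_j'$, and Theorem 3.4 applies to both sequences. Finally,
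$$
\mathbb E(Y_j^+-Y_j^-)=\int K'(z)\,(Qg)(\exp_{x'}(h_jz))\,dz\to Q(x')g(x'). \qquad\square
$$

## 4 Examples

In this section H1–H3 hold, so (C) is necessary and sufficient in the sense of Theorem 3.9. For regular rates such as those below, sufficient conditions can also be derived from the inequalities of [14, Chapter 6]. Theorem 3.9 identifies the exact boundary.

### 4.1 Polynomial mixing

Let $a(k)=(k+1)^{-b}$ with $b>0$. Put $\zeta=b(r-1)/(b+r)$, or $\zeta=b$ if $r=\infty$. Solving the inequality that defines $\Lambda$ gives $\Lambda(v,t)\asymp\min\{1,(tv^{1/b})^{-\zeta}\}$. In particular, $\Lambda(v,t/N)\le CN^\zeta\Lambda(v,t)$. So the term $N=1$ decides, and (C) is equivalent to
$$
\sum_n\frac1n\min\Big\{1,\big(nv_n^{1+1/b}\big)^{-\zeta}\Big\}<\infty .
$$

For $v_n\sim n^{-\gamma}$ this means $\gamma<b/(b+1)$, whatever the value of $r>1$. By comparison, (3.5) requires $r>2$, $\gamma<r/(2r-2)$ and $b>2\gamma(r-1)/(r-2)$.

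For a bounded kernel and $v_n\sim n^{-b/(b+1)}(\log n)^p$, the exact condition is $p>1/(b+1)$. For targets of this measure, the strong Borel–Cantelli criterion of [3, Corollary 3.1] requires $p>1$.

### 4.2 Geometric mixing

Let $r=\infty$ and $a(k)=e^{-\beta k}$ with $\beta>0$. Put $t_n=\beta^{-1}\log(1/v_n)$, so that $t_n\asymp\log n$ by H3. Then $\Lambda(v_n,t)=1$ for $t\le t_n$, and $\Lambda(v_n,t)\le e^{-\beta t/2}$ for $t\ge2t_n+2$. The inner sum in (C) therefore lies between
$$
2^{-1-\varepsilon nv_n/t_n}\qquad\text{and}\qquad e^{-\beta\varepsilon nv_n/2}+2^{1-\varepsilon nv_n/(2t_n+2)} .
$$
Hence (C) is equivalent to
$$
\sum_{n\ge2}\frac1n\exp\Big(-\frac{\varepsilon nv_n}{\log n}\Big)<\infty\qquad\text{for all }\varepsilon>0 .
$$
This holds if $nv_n/(\log n\log\log n)\to\infty$, and fails if that ratio is bounded. In the worst case, geometric mixing thus costs a factor $\log n$ over the classical condition for independent data. Bandwidths near this threshold violate (3.5) for every $r>2$.

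### 4.3 The Poincaré disk

Take the Poincaré disk, which is the manifold used in the simulations of [8]. Let $m=1$, $K(t)=\frac3\pi(1-t^2)_+^2$, $h_n\sim n^{-1/6}$ and $a(k)=(k+1)^{-b}$. Then $D=2$ and $\gamma=1/3$.

For this rate, the theorem of [8] applies only when $b>2/3$. By Theorem 3.9, strong consistency at every point is guaranteed exactly when $b>1/2$. For $0<b\le1/2$, Theorem 3.10 still gives strong consistency almost everywhere, and the largest possible dimension of the exceptional set is $2-4b$.

## 5 Conclusion and perspectives

We have replaced the sufficient conditions of [8] by the weaker conditions (C) and (L). Under H1–H3, condition (C) alone characterizes strong consistency at every point over the class $\mathcal P(a)$, for every rate $a$. For $v_n\asymp n^{-\gamma}$ with $0<\gamma<1$, we have also found the largest Hausdorff dimension of the exceptional set.

Necessity has not been proved for slowly varying or irregular bandwidths, or for kernels that violate H2. It would also be interesting to describe the exceptional sets at the critical dimension by Hausdorff measures or capacities.
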